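# Limits of Estimating Causal Effects by Bounding Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependence between a treatment $X$ and an outcome $Y$ indicates a causal effect if their hidden common cause $U$ is weak. Geiger, Janzing and Schölkopf showed that the causal strength of $X\to Y$ is at least $\mathrm I(X:Y)$ minus the strength of $U\to X$. We determine what remains of this principle when the known bound concerns $U\to Y$, and when the effect is measured by the mutual information in a randomized trial. All ranges are finite, and $Y$ has $m$ values.

Given any bounds on the strengths of the two arrows into $Y$, we find the largest possible $\mathrm I(X:Y)$ to within three bits. Both strengths can vanish while $\mathrm I(X:Y)$ is within one bit of $\frac12\log m$, but not when it exceeds $\frac12\log m$. At this threshold, large projective planes are optimal including the second-order term. The extremal models let $U$ determine $X$.

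For the information in a trial, we find the exact limiting trade-off when both informations are proportional to $\log m$. If instead $\mathrm I(X:Y)\ge A$ and one confounding arrow has strength at most $c$, for fixed $0<c<A$, the least information in a trial is of order $(m\log m)^{-c/A}$.

## 1 INTRODUCTION

Whether $X$ affects $Y$ often has to be judged from observational data, in which a hidden common cause $U$ can imitate an effect. Knowing that $U$ is weak limits the imitation. [Geiger et al., 2014] turned this idea into inequalities. Their Theorems 1 to 3 give

$$\mathfrak C_{X\to Y}\ge \mathrm I(X:Y)-\mathfrak C_{U\to X},\tag{1}$$

$$\mathrm I(X\to Y|\mathrm{do}\,U)\ge \mathrm I(X:Y)-\mathfrak C_{U\to X},\tag{2}$$

$$\mathrm D[p(Y|X)\|p(Y|\mathrm{do}\,X)]\le\min\{\mathfrak C_{U\to X},\mathfrak C_{U\to Y}\}.\tag{3}$$

Here $\mathfrak C$ is the causal strength of [Janzing et al., 2013]. The quantity $\mathrm I(X\to Y|\mathrm{do}\,U)$ is the information flow of [Ay and Polani, 2008], which in this setting equals $\mathrm I(X:Y|U)$.

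In their own terms, (1) and (2) cannot be improved. Given any $p(X,Y)$, let $U$ equal $Y$ with probability $t$ and a blank symbol otherwise. Let the mechanism of $Y$ copy $U$, or follow $p(Y|x)$ if $U$ is blank. Then $\mathfrak C_{U\to X}=t\,\mathrm I(X:Y)$, and both bounds are attained.

Two other improvements suggest themselves. First, (3) accepts a bound on either confounding arrow, whereas (1) needs $U\to X$ and is void if $U$ determines $X$. Can $U\to Y$ take its place? Second, the flow in (2) refers to an experiment that controls the hidden variable. Can it be replaced by the flow that an ordinary trial reveals? We determine how far each replacement can be carried.

### 1.1 THE SETTING

We use the causal DAG with arrows $U\to X$, $U\to Y$ and $X\to Y$. A *model* consists of $p(u)$, $p(x|u)$ and a mechanism $p(y|x,u)$. As in [Janzing et al., 2013], the mechanism is specified also for pairs $(x,u)$ that are never observed. All ranges are finite, and that of $Y$ has $m\ge2$ elements. We discard values of $U$ and $X$ of probability zero. Information is measured in nats.

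### 1.2 RELATED WORK

**Causal strength:** [Janzing et al., 2013] note that a set of arrows can have positive strength although each member has strength zero. They also show by an XOR example that a strong arrow need not produce any flow $\mathrm I(X\to Y)$. [Chaves et al., 2014] bound causal strength through linear entropy inequalities. Our bounds are nonlinear, and relate strengths of constant size to dependences of size $\ln m$.

**Weak confounding:** [Shu, 2021] bounds the $\ell_1$ distance between observational and interventional distributions in terms of $\mathrm I(U:X)$. He also shows that a confounder with $k$ values can reduce $p(Y{=}x|\mathrm{do}\,x)$ to $1/k$ when $Y=X$ is observed. The example in our Theorem 4 confines that construction to a rare event. [Jiang et al., 2023] bound single interventional probabilities from a bound on $\mathrm H(U)$, and [Jung and Kang, 2026] bound $f$-divergences by propensities. We know of no earlier sharp answer to either of our two questions.

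**Independent signals:** [He et al., 2022] show that independent signals about a state carry, in total, at most the entropy of the state. This gives the factor $\frac12$ when both strengths vanish exactly. What we add is the trade-off for positive strengths and the second-order term. Projective planes play a similar extremal role for intersecting set systems [Naor and Wool, 1998].

### 1.3 OUR RESULTS

Table 1 gives an overview. It uses the binary relative entropy

$$\mathrm d(s\|t)=s\ln\frac st+(1-s)\ln\frac{1-s}{1-t}.$$

Table 1: The results and the sense in which each is sharp.

| Sec. | Assumption | Conclusion | Sharpness |
|---|---|---|---|
| 3.1 | $\mathfrak C_{X\to Y}\le b$, $\mathfrak C_{U\to Y}\le c$ | $\mathrm I(X:Y)\le\rho^*(b,c)\ln 4m$, with $\rho^*$ as in (7) | within 3 bits, for all $m,b,c$ |
| 3.2 | $\mathfrak C_{X\to Y}=\mathfrak C_{U\to Y}=0$ | $\mathrm I(X:Y)\le\frac12\ln m-\frac{1-o(1)}{2\sqrt m}$ | both terms, along the sizes of projective planes |
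| 3.3 | $\mathrm I(X:Y)/\ln m\to\rho$, $\mathrm I(X\to Y)/\ln m\to\sigma$ | each confounding arrow has limiting strength $\ge\mathrm d(\rho\Vert\sigma)$ | exact, for each arrow |
| 3.4 | $\mathrm I(X:Y)\ge A$, one confounding arrow of strength $\le c$, fixed $0<c<A$ | $\mathrm I(X\to Y)=\Omega((m\ln m)^{-c/A})$ | up to a factor depending on $A,c$ |

Section 2 prepares the tools, Section 3 proves the results, and Section 4 applies them to two scenarios.

## 2 PREREQUISITES

We use data processing, convexity of $\mathrm D$ and Pinsker's inequality freely [Cover and Thomas, 1991]. The binary entropy is denoted by $h$.

### 2.1 MEASURES OF INFLUENCE

Write $p_x=p(Y|x)$ and

$$q_x=p(Y|\mathrm{do}\,x)=\sum_up(u)\,p(Y|x,u),\qquad \bar p_u=\sum_xp(x)\,p(Y|x,u),\qquad q=\sum_xp(x)\,q_x .$$

The causal strengths are $\mathfrak C_{U\to X}=\mathrm I(U:X)$ and

$$\mathfrak C_{X\to Y}=\sum_{u,x}p(u,x)\,\mathrm D[p(Y|x,u)\|\bar p_u],\qquad \mathfrak C_{U\to Y}=\sum_{u,x}p(u,x)\,\mathrm D[p(Y|x,u)\|q_x].$$

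We abbreviate $\mathfrak B=\min\{\mathfrak C_{U\to X},\mathfrak C_{U\to Y}\}$. The unconditional information flow is

$$\mathrm I(X\to Y)=\sum_xp(x)\,\mathrm D[q_x\|q].$$

It is the mutual information between treatment and outcome in a trial that assigns treatments at random with their natural frequencies.

### 2.2 THE CROSSED EXPERIMENT

Draw $(U,X)$ from the model and an independent copy $X'$ of $X$. Then draw $Y'$ from $p(Y|X',U)$. Thus $X$ is the treatment that a subject would have taken, and $X'$ is the one assigned. This is the split-node intervention of [Geiger et al., 2014] with a random value.

Let $P$, $Q_1$ and $Q_2$ be the laws of $(X,Y)$, $(X,Y')$ and $(X',Y')$. All three have first marginal $p(x)$, and $Q_2(x,y)=p(x)q_x(y)$.

**Lemma 1.** *We have $\mathrm D[P\|Q_1]\le\mathfrak C_{X\to Y}$ and $\mathrm D[P\|Q_2]\le\mathfrak B$. Hence every function $\tau(x,y)$ with values in $[0,1]$ satisfies*

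$$\mathrm d(\mathbb E_P\tau\|\mathbb E_{Q_1}\tau)\le\mathfrak C_{X\to Y},\qquad \mathrm d(\mathbb E_P\tau\|\mathbb E_{Q_2}\tau)\le\mathfrak B.\tag{4}$$

*Proof.* The strength $\mathfrak C_{X\to Y}$ is the divergence between the laws of $(U,X,Y)$ and $(U,X,Y')$. Summing out $U$ gives the first claim. The second is (3). For (4), apply data processing to a coin with bias $\tau(x,y)$. □

### 2.3 MUTUAL INFORMATION AS THE MEAN OF A TEST

Put $L=\ln 4m$. Let $S$ be a law on pairs $(x,y)$ with first marginal $p(x)$ and mutual information $\mathrm I_S$. Define

$$r_S(y)=\frac{S(y)+1/m}2,\qquad f_S(x,y)=\frac{S(y|x)}{r_S(y)},\qquad \tau_S=\frac{\ln(1+f_S)}{L}.$$

**Lemma 2.** *For any two such laws $S$ and $T$:*

*(a) $0\le\tau_S\le1$ and $\mathbb E_S\tau_S\ge \mathrm I_S/L$;*

*(b) $\mathbb E_T\tau_S\le(\mathrm I_T+\ln3)/L$;*

*(c) $\mathbb E_{Q_1}\tau_S+\mathbb E_{Q_2}\tau_T\le1$.*

*Proof.* (a) We have $f_S\le2m$ and $\mathbb E_S\ln f_S=\mathrm I_S+\mathrm D[S(Y)\|r_S]\ge \mathrm I_S$.

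(b) With $\varphi(t)=(1+3t)/(1+t)$,

$$\sum_xp(x)\,(1+f_S(x,y))=\varphi(mS(y))\le3.\tag{5}$$

Apply the Donsker–Varadhan inequality $\mathbb E_Tg\le\mathrm D[T\|T']+\ln\mathbb E_{T'}e^g$ with $g=\ln(1+f_S)$ and $T'$ the product of the marginals of $T$.

(c) By Jensen's inequality, the independence of $X$ and $X'$, and (5),

$$\begin{aligned}L\,(\mathbb E_{Q_1}\tau_S+\mathbb E_{Q_2}\tau_T)&\le\ln\mathbb E\big[(1+f_S(X,Y'))(1+f_T(X',Y'))\big]\\&\le\ln\sum_y\mathbb E\big[(1+f_S(X,y))(1+f_T(X',y))\big]\\&=\ln\sum_y\varphi(mS(y))\,\varphi(mT(y)).\end{aligned}$$

Since $(\varphi^2)''(t)=-24t/(1+t)^4\le0$, we have $\sum_y\varphi(mS(y))^2\le m\varphi(1)^2=4m$. The same holds for $T$. By Cauchy–Schwarz, the last line is at most $L$. □

### 2.4 A FAMILY OF MODELS

Take $\rho,v_1,v_2\in[0,1]$ with $v_1+v_2\le1$, requiring equality if $m=2$. Let $U=X$ be uniform on $\{1,\dots,m\}$, and define the mechanism as follows.

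- If $x=u$, then $Y=x$ with probability $\rho$. Otherwise $Y$ is uniform on the other values.
- If $x\ne u$, then $Y=u$ with probability $v_1$ and $Y=x$ with probability $v_2$. Otherwise $Y$ is uniform on the other values.

Put $w_i=\rho/m+(1-1/m)v_i$. By symmetry, $\bar p_u$ gives mass $w_1$ to $u$ and $q_x$ gives mass $w_2$ to $x$, and each is uniform elsewhere. By convexity of $\mathrm d$,

$$\begin{aligned}\mathfrak C_{X\to Y}&=\mathrm d(\rho\|w_1)\le\mathrm d(\rho\|v_1),&\qquad \mathrm I(X:Y)&=\mathrm d(\rho\|1/m),\\ \mathfrak C_{U\to Y}&=\mathrm d(\rho\|w_2)\le\mathrm d(\rho\|v_2),& \mathrm I(X\to Y)&=\mathrm d(w_2\|1/m).\end{aligned}\tag{6}$$

Note that $\mathrm d(t\|1/m)=t\ln m-h(t)+(1-t)\ln\frac m{m-1}$ differs from $t\ln m$ by at most $\ln2$.

## 3 SHARP RELATIONS BETWEEN DEPENDENCE, CONFOUNDING AND EFFECT

### 3.1 ESTIMATING CAUSAL STRENGTH FROM A BOUND ON $U\to Y$

We compare:
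- observed dependence: $\mathrm I(X:Y)$,
- back-door dependence: $\mathfrak C_{U\to Y}$,
- causal effect: $\mathfrak C_{X\to Y}$.

A positive bound on $\mathfrak C_{U\to Y}$ can certify only a bounded causal strength, whatever is observed.

**Proposition 1.** *For every $p(X,Y)$ and $c>0$, some model with this observed law has $\mathfrak C_{U\to Y}\le c$ and $\mathfrak C_{X\to Y}\le-\ln(1-e^{-c})$.*

*Proof.* Let $U=X$ and $p(Y|x,u)=e^{-c}p_x+(1-e^{-c})p_u$. Then $p(Y|x,x)=p_x$. Pointwise, $q_x\ge e^{-c}p_x$ and $\bar p_x\ge(1-e^{-c})p_x$, which gives both bounds. □

Below this ceiling there is a sharp trade-off. For $b,c\in[0,\infty)$, let $M_m(b,c)$ be the supremum of $\mathrm I(X:Y)$ over models with $m$ outcomes, $\mathfrak C_{X\to Y}\le b$ and $\mathfrak C_{U\to Y}\le c$. Define

$$\rho^*(b,c)=\max\{\rho\in[0,1]:\ \mathrm d(\rho\|1-v)\le b\text{ and }\mathrm d(\rho\|v)\le c\text{ for some }v\in[0,1]\}.\tag{7}$$

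The maximum exists by lower semicontinuity. We have $\rho^*\ge\rho^*(0,0)=\frac12$, and $\rho^*=1$ exactly when $e^{-b}+e^{-c}\le1$.

**Theorem 1.** *For all $m\ge2$ and $b,c\ge0$,*

$$\rho^*(b,c)\ln m-\ln2\ \le\ M_m(b,c)\ \le\ \rho^*(b,c)\ln4m.$$

*The two sides differ by at most $\ln 8$, that is, three bits.*

*Proof.* For the lower bound, take an optimal pair $(\rho,v)$ in (7) and use (6) with $v_1=1-v$ and $v_2=v$.

For the upper bound, put $t=\mathbb E_P\tau_P$ and $t_i=\mathbb E_{Q_i}\tau_P$. Lemmas 1 and 2 give

$$\mathrm I(X:Y)\le tL,\qquad \mathrm d(t\|t_1)\le b,\qquad\mathrm d(t\|t_2)\le c,\qquad t_1+t_2\le1.$$

It suffices to show $t\le\rho^*(b,c)$, which is clear if $t\le\frac12$. Otherwise let $v$ be the point of $[1-t,t]$ nearest to $t_2$. Then

$$\min\{t_2,t\}\le v\le t,\qquad\min\{t_1,t\}\le1-v\le t.$$

The function $\mathrm d(t\|\cdot)$ decreases to zero on $[0,t]$. Hence $\mathrm d(t\|v)\le c$ and $\mathrm d(t\|1-v)\le b$. □

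The following consequence has the additive form of (1).

**Corollary 1.** *If $\hat\rho=\mathrm I(X:Y)/\ln4m$ is at least $\frac12$, then*

$$\mathfrak C_{X\to Y}\ \ge\ 2\,(\ln2-h(\hat\rho))-\mathfrak C_{U\to Y}.$$

*Proof.* Let $(\rho,v)$ be optimal in (7) for the two actual strengths. By Theorem 1, $\rho\ge\hat\rho$. The strengths add up to at least

$$\mathrm d(\rho\|1-v)+\mathrm d(\rho\|v)=-2h(\rho)-\ln(v(1-v))\ge2\ln2-2h(\hat\rho).\qquad\square$$

So a sufficiently weak arrow $U\to Y$ implies a positive causal strength once $\hat\rho>\frac12$, even if $U$ determines $X$. When $\mathrm I(X:Y)\le\frac12\ln m-\ln2$, its value alone implies none, even if $\mathfrak C_{U\to Y}=0$.

### 3.2 WHEN BOTH ARROWS INTO $Y$ HAVE STRENGTH ZERO

At the threshold we can replace the three-bit uncertainty by the exact second-order term.

**Theorem 2.** *Every model with $\mathfrak C_{X\to Y}=\mathfrak C_{U\to Y}=0$ has $\mathrm I(X:Y)\le\frac12\mathrm H(Y)$. Moreover,*

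$$\liminf_{m\to\infty}\ \sqrt m\,\big(\ln m-2M_m(0,0)\big)=1,$$

*and the expression tends to $1$ along $m=n^2+n+1$ with $n$ a prime power.*

*Proof.* **The example.** A projective plane of order $n$ exists for every prime power $n$. It has $m=n^2+n+1$ points and $m$ lines. Each line has $n+1$ points, each point lies on $n+1$ lines, and two distinct lines meet in exactly one point.

Let $U=X$ be a uniform line. The mechanism returns the intersection point of $x$ and $u$ if $x\neq u$, and a uniform point of $x$ if $x=u$. Each point of $x$ lies on exactly $n$ other lines. Hence $\bar p_x$, $q_x$ and $p(Y|x,x)$ are all uniform on $x$, and both strengths vanish. Since $\mathrm I(X:Y)=\ln\frac m{n+1}$,

$$\ln m-2\,\mathrm I(X:Y)=\ln(1+n/m)=(1+o(1))/\sqrt m.$$

**An identity.** Now take any model in which both strengths vanish. By Lemma 1, $Q_1=Q_2=P$. Let $Q$ be the law of $(X,X',Y')$. For outcomes of positive probability, put $\ell(x,y)=p(y|x)/p(y)$ and

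$$R(x,x',y)=p(y)\,p(x|y)\,p(x'|y)=p(x)\,p(x')\,p(y)\,\ell(x,y)\,\ell(x',y).$$

Then $Q\ll R$, and

$$\frac{Q(x,x',y)}{R(x,x',y)}=\frac{Q(y|x,x')}{p(y)\,\ell(x,y)\,\ell(x',y)}.\tag{8}$$

Taking logarithms and expectations under $Q$ gives

$$\Delta:=\ln m-2\,\mathrm I(X:Y)=\big(\ln m-\mathrm H(Y)\big)+\mathrm H(Y'|X,X')+\mathrm D[Q\|R].\tag{9}$$

All three terms are nonnegative, and the first claim follows. It remains to show that $\liminf\sqrt m\,\Delta\ge1$ along any sequence of such models with $m\to\infty$ and $\sqrt m\,\Delta$ bounded.

**The ratio $\ell$ is close to $\sqrt m$.** Each term of (9) tends to zero. By Pinsker's and Markov's inequalities, each of

$$m\,p(Y'),\qquad Q(Y'|X,X'),\qquad (Q/R)(X,X',Y')$$

tends to $1$ in $Q$-probability. Put $Z=\ln(\ell(X,Y')/\sqrt m)$ and $Z'=\ln(\ell(X',Y')/\sqrt m)$. By (8), $Z+Z'\to0$ in $Q$-probability. The total variation distance between $Q$ and $R$ tends to zero, so this also holds in $R$-probability.

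Under $R$, the variables $Z$ and $Z'$ are independent and identically distributed given $Y'$. For fixed $\delta>0$, Jensen's inequality therefore gives

$$R(Z>\delta)^2\le R(Z>\delta,\ Z'>\delta)\to0.$$

The same argument applies to $Z<-\delta$. Since $(X,Y')$ has law $P$ under $R$, the set

$$G=\{(x,y):e^{-\delta}\sqrt m\le\ell(x,y)\le e^\delta\sqrt m\}$$

satisfies $P(G)\to1$.

**A rank bound.** Define

$$k(x,x')=\sum_yp(y)\,\ell(x,y)\,\ell(x',y),$$

and define $k_G$ likewise with $\ell\mathbf 1_G$ in place of $\ell$. Then $0\le k_G\le k$. Since $\sum_yp(y)\ell(x,y)=1$, we also have $k_G\le e^\delta\sqrt m$.

The kernel $k_G$ defines a positive semidefinite operator on $L^2(p(x))$ of rank at most $m$. Its trace is

$$\mathbb E_P[\ell\mathbf 1_G]\ge e^{-\delta}\sqrt m\,P(G).$$

Its largest eigenvalue is at most $1$, because $\sum_{x'}p(x')k(x,x')=1$. Testing against the constant function shows that this eigenvalue is at least $\sum_yp(y)P(G|y)^2\ge P(G)^2$.

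The sum of the squared eigenvalues is $\mathbb E\,k_G(X,X')^2$, with $X,X'$ independent. Applying Cauchy–Schwarz to the remaining eigenvalues gives, for large $m$,

$$\mathbb E\,k_G^2\ \ge\ P(G)^4+\frac{(e^{-\delta}\sqrt m\,P(G)-1)^2}{m}\ =\ 1+e^{-2\delta}-o(1).\tag{10}$$

**Comparison with $\Delta$.** Let $\psi(t)=t-1-\ln t\ge0$. The $(X,X')$-marginals of $Q$ and $R$ are $p(x)p(x')$ and $p(x)p(x')k(x,x')$. As $\mathbb Ek=1$, data processing and (9) give

$$\mathbb E\,\psi(k)=\mathbb E[-\ln k]\le\mathrm D[Q\|R]\le\Delta.$$

Choose $t_0>1+\delta$, depending only on $\delta$, such that $t\le(1+\delta)\psi(t)$ for $t\ge t_0$. Considering the cases $k\le1+\delta$, $1+\delta<k\le t_0$ and $k>t_0$ yields

$$k_G^2\le(1+\delta)^2+\Big(\frac{t_0^2}{\psi(1+\delta)}+(1+\delta)e^\delta\sqrt m\Big)\psi(k).$$

Take expectations and compare with (10):

$$\liminf\sqrt m\,\Delta\ \ge\ \frac{1+e^{-2\delta}-(1+\delta)^2}{(1+\delta)e^\delta}.$$

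The right side tends to $1$ as $\delta\to0$. □

In the projective plane model $q_x=p_x$. A trial therefore reproduces the entire observed dependence, although the arrow $X\to Y$ has strength zero.

### 3.3 ESTIMATING THE FLOW IN A TRIAL UNDER STRONG DEPENDENCE

We compare:
- observed dependence: $\mathrm I(X:Y)$,
- back-door dependence: $\mathfrak C_{U\to X}$, $\mathfrak C_{U\to Y}$,
- causal effect: $\mathrm I(X\to Y)$, $\mathfrak C_{X\to Y}$.

Let $\mathrm d_+(s\|t)$ equal $\mathrm d(s\|t)$ if $s>t$, and $0$ otherwise. It is nondecreasing in $s$ and nonincreasing in $t$.

**Lemma 3.** *Put $\hat\rho=\mathrm I(X:Y)/L$, $\hat\sigma=\mathrm I(X\to Y)/L$ and $\eta=(\ln3)/L$. Every model satisfies*

$$\mathfrak B\ge\mathrm d_+(\hat\rho\|\hat\sigma+\eta),\qquad\mathfrak B\ge\mathrm d_+(1-\hat\rho-\eta\|1-\hat\sigma),\qquad\mathfrak C_{X\to Y}\ge\mathrm d_+(\hat\rho\|1-\hat\sigma).$$

*Proof.* We combine (4) with Lemma 2. For the first inequality, use $\mathbb E_P\tau_P\ge\hat\rho$ and $\mathbb E_{Q_2}\tau_P\le\hat\sigma+\eta$. For the second, use the test $1-\tau_{Q_2}$, noting that $\mathbb E_P\tau_{Q_2}\le\hat\rho+\eta$ and $\mathbb E_{Q_2}\tau_{Q_2}\ge\hat\sigma$. For the third, use $\tau_P$ and $\mathbb E_{Q_1}\tau_P\le1-\mathbb E_{Q_2}\tau_{Q_2}\le1-\hat\sigma$. □

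For large $m$ these inequalities are exact.

**Theorem 3.** *Fix $\rho,\sigma\in[0,1]$ and finite $a,b,c\ge0$. Consider sequences of models with $m\to\infty$, $\mathrm I(X:Y)/\ln m\to\rho$ and $\mathrm I(X\to Y)/\ln m\to\sigma$.*

*(a) Some such sequence has $\limsup\mathfrak C_{U\to X}\le a$ if and only if $a\ge\mathrm d(\rho\|\sigma)$.*

*(b) Some such sequence has both $\limsup\mathfrak C_{X\to Y}\le b$ and $\limsup\mathfrak C_{U\to Y}\le c$ if and only if $b\ge\mathrm d_+(\rho\|1-\sigma)$ and $c\ge\mathrm d(\rho\|\sigma)$.*

*Proof.* Necessity follows from Lemma 3 and lower semicontinuity. For sufficiency in (b), use (6) with $v_1=\min\{\rho,1-\sigma\}$ and $v_2=\sigma$.

For sufficiency in (a), first let $\sigma\in\{0,1\}$. Finiteness of $a$ then forces $\rho=\sigma$. Take $U$ constant, $X$ uniform, and $Y$ constant or equal to $X$, respectively.

Otherwise let $j=\lfloor\sigma m\rfloor$, with $m$ large enough that $j\ge1$. Let $U$ be uniform on $\mathbb Z_m$ and $X=U+N$, with $N$ independent of $U$. With probability $\rho$, let $N$ be uniform on $\{0,\dots,j-1\}$, and otherwise uniform on the complement. The mechanism returns $x$ if $x-u\in\{0,\dots,j-1\}$, and an independent uniform value otherwise. Then

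$$\mathrm I(U:X)=\ln m-\mathrm H(N)=\mathrm d(\rho\|j/m)\to\mathrm d(\rho\|\sigma).$$

The treatment $X$ is uniform and independent of $N$. So $p_x$ and $q_x$ are mixtures of the point mass at $x$ and the uniform law, with weights $\rho$ and $j/m$ on the point mass. The two informations are therefore $\rho\ln m+O(1)$ and $\sigma\ln m+O(1)$. □

For $\rho=1$, the sharp bound is $\sigma\ge e^{-a}$. One bit of confounding thus costs only one bit in (2), but it can remove half of the information seen in a trial.

### 3.4 ESTIMATING THE FLOW IN A TRIAL UNDER FIXED DEPENDENCE

Lemma 3 gives no lower bound on the flow when $\mathrm I(X:Y)$ stays small. In this regime the flow can tend to zero with $m$, at a rate set by the ratio of confounding to dependence. Let $F_m(A,c)$ be the infimum of $\mathrm I(X\to Y)$ over models with $m$ outcomes, $\mathrm I(X:Y)\ge A$ and $\mathfrak B\le c$.

**Theorem 4.** *For fixed $0<c<A$ and $m\to\infty$,*

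$$F_m(A,c)=\Theta\big((m\ln m)^{-c/A}\big),$$

*with constants depending only on $A$ and $c$. This order is attained by models in which $Y=X$ is observed and both confounding arrows have strength at most $c$.*

*Proof.* Throughout, $m$ is large in terms of $A$ and $c$.

**The example.** Let $\varepsilon\in(0,1)$ solve $\varepsilon\ln\frac m{3\varepsilon}=A$, so that $\varepsilon\sim A/\ln m$. Put

$$k=\lfloor e^{c/\varepsilon}\rfloor=\lfloor(m/3\varepsilon)^{c/A}\rfloor=\Theta\big((m\ln m)^{c/A}\big)=o(m).$$

Choose a multiple $n$ of $k$ with $m/3\le n<m$, and split $\{1,\dots,n\}$ into $k$ equal blocks. Let $U$ be a uniform block. Given $U$, let $X=0$ with probability $1-\varepsilon$, and otherwise let $X$ be uniform in $U$. The mechanism returns $x$ if $x\in u$, and $0$ otherwise.

Then $Y=X$ is observed, and $\mathrm I(X:Y)\ge\varepsilon\ln(n/\varepsilon)\ge A$. For $x\neq0$, the law $q_x$ gives mass $1/k$ to $x$ and the rest to $0$. Hence $\mathfrak C_{U\to X}=\mathfrak C_{U\to Y}=\varepsilon\ln k\le c$.

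Also $q(0)=1-\varepsilon/k$, and $q(x)=\varepsilon/(nk)$ for $1\le x\le n$. It follows that $\mathrm D[q_0\|q]\le2\varepsilon/k$, and that $\mathrm D[q_x\|q]\le\ln(n/\varepsilon)/k$ for $x\ne0$. Therefore

$$\mathrm I(X\to Y)\le\frac{\varepsilon\ln(m/\varepsilon)+2\varepsilon}k=\frac{A+o(1)}k.$$

**The lower bound.** Take any admissible model and write $J_x=\mathrm D[q_x\|q]$. Set

$$\gamma=\frac1{\ln m},\qquad s=\frac{c+3\gamma}A<1,\qquad\alpha=\frac1{1-s},\qquad K=m^{(1-s)/2},\qquad r=(1-\gamma)q+\frac\gamma m.$$

Let $N_x=\|q_xr^{-s}\|_\alpha$, where the $\ell^\alpha$ norm is taken over $y$. Jensen's inequality gives

$$s\,\mathrm D[p_x\|r]-\mathrm D[p_x\|q_x]=\frac1\alpha\sum_yp_x(y)\ln\frac{(q_x(y)\,r(y)^{-s})^\alpha}{p_x(y)}\le\ln N_x.$$

This is the usual variational bound for Rényi divergence [van Erven and Harremoës, 2014]. Average it over $x$. The average of $\mathrm D[p_x\|r]$ is at least $\mathrm I(X:Y)\ge A$. By Lemma 1, that of $\mathrm D[p_x\|q_x]$ is at most $c$. Hence

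$$3\gamma=sA-c\le\sum_xp(x)\ln N_x.\tag{11}$$

To bound $N_x$, put $t_y=q_x(y)/q(y)$ on the support of $q$, and let $\chi(t)=t\ln t-t+1$. Then $J_x=\sum_yq(y)\chi(t_y)$. We split the norm according to the set $E=\{y:t_y>K\}$.

On $E$ we have $\chi(t_y)\ge t_y(\ln K-1)$. Since $r\ge\gamma/m$ and $\|\cdot\|_\alpha\le\|\cdot\|_1$,

$$\|q_xr^{-s}\mathbf 1_E\|_\alpha\le(m/\gamma)^s\,q_x(E)\le\frac{(m/\gamma)^s}{\ln K-1}\,J_x.$$

Off $E$ we use

$$t^\alpha\,\mathbf 1_{t\le K}\le1+\alpha(t-1)+\alpha(\alpha-1)K^{\alpha-1}\chi(t)\qquad(t\ge0).$$

On $[0,K]$, the right side minus the left is convex and vanishes together with its derivative at $t=1$. For $t>K$, the right side is positive. This proves the inequality.

Sum it against $q$, and use $r\ge(1-\gamma)q$, $K^{\alpha-1}=m^{s/2}$ and $(1+z)^{1/\alpha}\le1+z/\alpha$. The result is

$$\|q_xr^{-s}\mathbf 1_{E^c}\|_\alpha\le(1-\gamma)^{-s}\big(1+(\alpha-1)m^{s/2}J_x\big).$$

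By the triangle inequality and $-\ln(1-\gamma)\le2\gamma$,

$$\ln N_x\le2\gamma+\Lambda J_x,\qquad\text{where }\Lambda=(\alpha-1)m^{s/2}+\frac{(m/\gamma)^s}{\ln K-1}.$$

Now (11) gives $\mathrm I(X\to Y)\ge\gamma/\Lambda$. Finally, $\alpha$ is bounded, $\ln K=\Theta(\ln m)$ and $(m\ln m)^{3\gamma/A}=O(1)$. So $\Lambda=O(\gamma\,(m\ln m)^{c/A})$, which completes the proof. □

## 4 TWO SCENARIOS

### 4.1 A DETERMINISTIC OBSERVATION

In the toy example of [Geiger et al., 2014], patients recover on the day they take a drug, so $Y=X$. It is shown there that $\mathrm I(U:X)<\mathrm H(X)$ implies some effect. We can now say how large the effect must be.

Suppose first that $X$ is uniform on $m$ days. In the crossed experiment, $\Pr(Y'=X)+\Pr(Y'=X')\le1+1/m$. Applying (4) to the indicator of $y=x$ gives

$$e^{-\mathfrak C_{X\to Y}}+e^{-\mathfrak C_{U\to Y}}\le1+1/m.$$

For large $m$, a bound of one bit on $U\to Y$ thus certifies almost one bit of causal strength. By Proposition 1, it certifies no more. By Theorem 3, it also certifies a flow of $(\frac12-o(1))\ln m$ in a trial.

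Without uniformity the picture changes. The example of Theorem 4 has $Y=X$, $\mathrm H(X)\to A$ and $\mathrm I(U:X)\le c$, while its flow tends to zero. An arbitrarily small positive bound $c$ is therefore compatible with an arbitrarily small flow.

### 4.2 PARTIAL RANDOMIZATION

The extremal models of Sections 3.1 and 3.2 have $U=X$. Some failure of overlap is necessary for two vanishing strengths. Indeed, if $p(u,x)>0$ everywhere and both strengths vanish, the mechanism depends on neither argument.

Near-vanishing strengths do not need exact zeros. In the projective plane model, replace $X$ by an independent uniform line with probability $\kappa$. Then $p(X,Y)$, $\bar p_u$ and $q_x$ are unchanged, and both strengths are at most $\kappa\ln(n+1)$.

A fixed amount of randomization, however, removes the ceiling of Proposition 1. Suppose that a fraction $\kappa$ of the treatments is drawn from $p(x)$ independently of $U$. This is a special case of the partial randomization scenario of [Geiger et al., 2014], and it implies $p(x|u)\ge\kappa\,p(x)$.

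**Proposition 2.** *If $p(x|u)\ge\kappa\,p(x)$ for all $u,x$, then $\mathfrak C_{X\to Y}\ge\kappa\,\mathrm I(X\to Y)$.*

*Proof.* By the assumption and convexity in the average over $u$,

$$\mathfrak C_{X\to Y}\ge\kappa\sum_{u,x}p(u)p(x)\,\mathrm D[p(Y|x,u)\|\bar p_u]\ge\kappa\sum_xp(x)\,\mathrm D[q_x\|q].\qquad\square$$

Fix $\kappa>0$, let $\mathrm I(X:Y)/\ln m\to\rho>0$, and let $\mathfrak C_{U\to Y}$ stay bounded. Lemma 3 and Proposition 2 then give $\mathfrak C_{X\to Y}=\Omega(\ln m)$, even below the threshold $\rho=\frac12$.

## 5 CONCLUSIONS

For finite ranges, we have determined how far two natural extensions of the bounds of [Geiger et al., 2014] can go. Without overlap assumptions, the value of $\mathrm I(X:Y)$ and a bound on $U\to Y$ certify causal strength only when the dependence exceeds about half of $\ln m$. Theorem 1 gives the whole trade-off to within three bits. For the flow in a trial, either confounding arrow can be used. The difference in (2) is then replaced by a binary relative entropy under strong dependence, and by a power law under fixed dependence.

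These are worst-case statements about the listed quantities, and the full law $p(X,Y)$ may allow stronger conclusions. We have not determined the additive constant in Theorem 1 for positive strengths, nor the trade-off when all three arrows are bounded at once.
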